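\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bA}{\pmb{A}}
\newcommand{\bE}{\pmb{E}}
\newcommand{\bM}{\pmb{M}}
\newcommand{\bN}{\pmb{N}}
\newcommand{\bW}{\pmb{W}}
\newcommand{\bX}{\pmb{X}}
\newcommand{\bY}{\pmb{Y}}
\newcommand{\be}{\pmb{e}}
\newcommand{\bu}{\pmb{u}}
\newcommand{\bw}{\pmb{w}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\bz}{\pmb{z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Support Recovery in Sparse PCA\\ with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lee, Song and Honorio showed that an $l_1$-penalized semidefinite program finds the exact support of the sparse leading eigenvector of a matrix from a noisy random sample of its entries.
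We give a short proof of their theorem, with the same constants and the same probability.
The proof bounds the objective by a single linear function with a block diagonal coefficient matrix, and reads off optimality, uniqueness and the support from the leading eigenvector of that matrix.
The only result quoted is the matrix Bernstein inequality, which the original proof also uses.
The argument shows in addition that the most complicated hypothesis of the theorem can be replaced by a weaker, linear one.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Sparse principal component analysis (PCA) looks for a leading eigenvector that involves few variables, and a basic task is to identify those variables.
A standard method, due to \citet{daspremont2007}, takes a symmetric data matrix $\bM$ and a penalty $\rho$, and solves the semidefinite program (SDP)
\begin{equation}
\label{sdp}
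\max_{\bX\succeq 0,~\tr(\bX)=1}~ \langle \bM,\bX\rangle-\rho\|\bX\|_{1,1}.
\end{equation}
The selected variables are those at which the solution has a nonzero diagonal entry.
For fully observed data, \citet{amini2009} and \citet{lei2015} gave conditions under which this selection is correct.
\citet{lee2022} proved that the same program works when entries are missing at random and are filled in with zeros.
Their theorem is the subject of this paper.

The original proof is a primal-dual witness argument consisting of two propositions and nine lemmas.
It derives the Karush-Kuhn-Tucker (KKT) conditions of \eqref{sdp} and of a related nonconvex problem, and obtains a dual certificate of rank one from the latter.
Subtracting this certificate from $\bM$ leaves the support $J$ coupled to its complement.
The coupling is then controlled by a spectral norm bound, an eigenvalue inequality for block matrices and an auxiliary quadratic inequality, and uniqueness is proved separately.
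The extension to non-random sampling by \citet{lee2023} also uses KKT conditions, the Davis-Kahan theorem and Weyl's inequality.
We know of no simpler proof of the theorem in the literature.

Our starting point is that the coupling need not arise.
Under the hypotheses of the theorem, with high probability every entry of $\bM$ between $J$ and $J^c$ is at most $\rho$ in absolute value.
The penalty therefore pays for deleting these entries.
What is left is block diagonal, and it suffices to compare the largest eigenvalues of the two blocks and to check the signs of one eigenvector.

The ingredients have precedents.
Deleting small entries between blocks is the exact thresholding rule of \citet{witten2011} and \citet{mazumder2012} for the graphical lasso, which \citet{vu2018} extended to a class of estimators that includes \eqref{sdp}; see also \citet{delpia2024} for an algorithmic use of block diagonalization in sparse PCA.
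Dual variables that absorb entrywise small errors appear in \citet{amini2009} and \citet{wang2016}.
On the block $J\times J$ we subtract the same sign matrix as \citet{amini2009} and \citet{lee2022}.
Our eigenvector estimate is the familiar variational proof of a bound of Davis-Kahan type \citep{davis1970}, based on the curvature inequality used by \citet{vu2012}.
Our probability estimates are essentially three of the four in \citet{lee2022}.
The contribution here is to combine these ideas so that the whole deterministic part of the original proof becomes one short argument.

Section \ref{sec:preliminaries} fixes the notation and the model.
Section \ref{sec:main_results} states the theorem and the stronger form that our proof gives.
The complete proof is in Appendices \ref{sec:proof_main} and \ref{sec:other_proofs}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

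We write $[d]=\{1,\dots,d\}$, and $\be_1,\dots,\be_d$ for the coordinate vectors.
Index sets in subscripts select sub-vectors and sub-matrices.
The function $\sign$ acts entrywise, with $\sign(0)=0$.
For a matrix $\bA$, the spectral and Frobenius norms are $\|\bA\|_2$ and $\|\bA\|_F$.
The largest absolute entry is $\|\bA\|_{\max}$, the sum of the absolute entries is $\|\bA\|_{1,1}$, and the largest Euclidean norm of a column is $\|\bA\|_{2,\infty}$.
The inner product is $\langle\bA,\bX\rangle=\tr(\bA^\top\bX)$.
The eigenvalues of a symmetric matrix are listed as $\lambda_1\geq\lambda_2\geq\cdots$, and a leading eigenvector is any unit eigenvector for $\lambda_1$.

\subsection{Model}
\label{subsec:model}

We use the model of \citet{lee2022}.
The symmetric matrix $\bM^*\in\mathbb{R}^{d\times d}$ satisfies $\lambda_1(\bM^*)>\lambda_2(\bM^*)$.
Its leading eigenvector $\bu$ has support $J$ of size $s$.
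We take $2\leq s<d$, which is needed for the quantities in the theorem to be defined.
Restricting the quadratic form of $\bM^*$ to vectors supported on $J$ shows that $\bu_J$ is a leading eigenvector of $\bM^*_{J,J}$, and that $\lambda_1(\bM^*_{J,J})>\lambda_2(\bM^*_{J,J})$.

\paragraph{Incomplete and noisy observation}
The data matrix has entries
$$
M_{i,j}=M_{j,i}=\delta_{i,j}(M^*_{i,j}+\epsilon_{i,j}),\qquad 1\leq i\leq j\leq d,
$$
where all the variables $\delta_{i,j}$ and $\epsilon_{i,j}$ with $i\leq j$ are independent.
Each $\delta_{i,j}$ is Bernoulli with mean $p\in(0,1]$.
Each $\epsilon_{i,j}$ has mean zero and variance $\sigma^2$, and $|\epsilon_{i,j}|\leq B$ almost surely.
We denote the centered data by $\bE:=\bM-p\bM^*$.

\section{Main Results}
\label{sec:main_results}

The strength of the signal is measured by
$$
m:=\min_{i\in J}|u_i|,\quad
\Delta:=p\big(\lambda_1(\bM^*_{J,J})-\lambda_2(\bM^*_{J,J})\big),\quad
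\Gamma:=p\big(\lambda_1(\bM^*_{J,J})-\lambda_1(\bM^*_{J^c,J^c})\big).
$$
Note that $0<m\leq1$ and $\Delta>0$.
To measure the fluctuations, fix $c>0$, and for $S,T\in\{J,J^c\}$ put
\begin{align*}
R_{S,T}&:=\max\big\{(1-p)\|\bM^*_{S,T}\|_{\max}+B,~ p\|\bM^*_{S,T}\|_{\max}\big\},\\
v_{S,T}&:=\sqrt{p(1-p)}\,\|\bM^*_{S,T}\|_{2,\infty}+\sqrt{p|S|\sigma^2},\\
L_{S,T}&:=(c+1)\log(|S|+|T|),\\
K_{S,T}&:=R_{S,T}L_{S,T}+\max\{v_{S,T},v_{T,S}\}\sqrt{2L_{S,T}}.
\end{align*}
The constants of \citet{lee2022} are $K_1:=K_{J,J}$, $K_2:=K_{J^c,J}$ and $K_3:=K_{J^c,J^c}$. Finally, let
$$
V:=p(1-p)\|\bM^*_{J^c,J}\|_F^2+ps(d-s)\sigma^2.
$$
In this notation, their main theorem reads as follows.

\begin{theorem}[Theorem 1 of \citealp{lee2022}]
\label{thm_main}
In the model of Section \ref{subsec:model}, suppose that
\begin{gather}
2\sqrt{2}\,(K_1+\rho s)\leq m\Delta,
\label{old1}\\
\rho>2\sqrt{s^cV}+p\|\bM^*_{J^c,J}\|_{\max},
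\label{old2}\\
\big(K_2+p\|\bM^*_{J^c,J}\|_2\big)^2(1+\sqrt{s})^2
\leq(\Delta-2K_1-2\rho s)(\Gamma-K_1-K_3-\rho d).
\label{old3}
\end{gather}
Then, with probability at least $1-s^{-c}-d^{-c}-(2s)^{-c}-(2(d-s))^{-c}$, the program \eqref{sdp} has exactly one maximizer $\hat{\bX}$, and $\supp(\diag(\hat{\bX}))=J$.
\end{theorem}

Our proof uses nothing about the left side of \eqref{old3} except that it is nonnegative.
It establishes the following statement, of which Theorem \ref{thm_main} is a special case.

\begin{theorem}
\label{thm_strong}
In the model of Section \ref{subsec:model}, suppose that
\begin{gather}
2(K_1+\rho s)<m\Delta,
\label{new1}\\
\rho>\sqrt{s^cV}+p\|\bM^*_{J^c,J}\|_{\max},
\label{new2}\\
K_1+K_3+\rho s<\Gamma.
\label{new3}
\end{gather}
Then, with probability at least $1-s^{-c}-(2s)^{-c}-(2(d-s))^{-c}$, the program \eqref{sdp} has exactly one maximizer, and it equals $\bx\bx^\top$ for a unit vector $\bx$ with $\sign(\bx)=\sign(\bu)$.
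\end{theorem}

\paragraph{Roles of the conditions}
Each hypothesis of Theorem \ref{thm_strong} has one purpose.
\begin{itemize}
\item {\it Separation of the blocks}: condition \eqref{new2} lets the penalty absorb $\bM_{J^c,J}$.
\item {\it No false positives}: condition \eqref{new3} places the largest eigenvalue in the block $J\times J$.
\item {\it No false negatives, and uniqueness}: condition \eqref{new1} keeps every leading eigenvector of that block close to $\pm\bu_J$.
\end{itemize}

\paragraph{Comparison with the original conditions}
The term $\rho d$ in \eqref{old3} becomes $\rho s$ in \eqref{new3}, while $K_2$, $\|\bM^*_{J^c,J}\|_2$ and the failure probability $d^{-c}$ no longer appear.
All of these came from the choice of a rank one certificate.
Appendix \ref{sec:example} gives an example covered by Theorem \ref{thm_strong} in which no value of $\rho$ meets the hypotheses of Theorem \ref{thm_main}.

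\section{Concluding Remarks}
\label{sec:concluding_remarks}

The recovery guarantee of \citet{lee2022} follows from comparing the objective of the SDP with one block diagonal linear function.
The sampling model enters only through three norm bounds: a spectral bound on each diagonal block, and an entrywise bound on the block between them.
The same argument therefore applies to any observation model for which these bounds are available.
The resulting conditions are sufficient, and we make no claim that they are necessary.

\newpage
\appendix

\section{Example separating the two sets of conditions}
\label{sec:example}

This example is not used in the proofs.
Let $J=[s]$, $u_i=s^{-1/2}$ for $i\in J$, and $\bw=\be_1-\be_2$. Consider
$$
\bM^*=\bu\bu^\top+s^{-2}(\bw\be_d^\top+\be_d\bw^\top),\qquad p=1-1/s,\qquad B=\sigma=0,\qquad c=1.
$$
The nonzero eigenvalues of $\bM^*$ are $1$ and $\pm\sqrt{2}\,s^{-2}$, so $\bu$ is its leading eigenvector. Here
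$$
m=s^{-1/2},\qquad \Delta=\Gamma=p,\qquad K_1=O(s^{-1}\log s),\qquad K_3=0,\qquad \sqrt{sV}=\sqrt{2p}\,s^{-2}.
$$
For all large $s$ and every $d>s$, the choice $\rho=3s^{-2}$ satisfies \eqref{new1}--\eqref{new3}.
In contrast, \eqref{old2} requires $\rho>ps^{-2}$, while \eqref{old1} and \eqref{old3} require $\rho d\leq p$.
These requirements are incompatible once $d\geq s^2$.

\section{Proof of Theorems \ref{thm_main} and \ref{thm_strong}}
\label{sec:proof_main}

The proof has a deterministic part and a probabilistic part, linked by the three bounds
\begin{equation}
\label{event}
\|\bM_{J^c,J}\|_{\max}\leq\rho,\qquad
\|\bE_{J,J}\|_2\leq K_1,\qquad
\|\bE_{J^c,J^c}\|_2\leq K_3.
\end{equation}

\begin{proposition}
\label{prop_det}
If \eqref{new1}, \eqref{new3} and \eqref{event} hold, then \eqref{sdp} has exactly one maximizer, and it equals $\bx\bx^\top$ for a unit vector $\bx$ with $\sign(\bx)=\sign(\bu)$.
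\end{proposition}

\begin{lemma}[Sufficient Condition for \eqref{event}]
\label{lemma_prob}
If \eqref{new2} holds, then the three bounds in \eqref{event} fail with probability at most $s^{-c}$, $(2s)^{-c}$ and $(2(d-s))^{-c}$, respectively.
\end{lemma}

We prove these in Appendices \ref{subsec:pf_prop} and \ref{subsec:pf_lemma}.
Together with a union bound, they give Theorem \ref{thm_strong}.

For Theorem \ref{thm_main}, we check that its hypotheses imply those of Theorem \ref{thm_strong}.
Condition \eqref{old2} gives \eqref{new2} and $\rho>0$.
Condition \eqref{old1} gives $2(K_1+\rho s)<m\Delta\leq\Delta$.
This proves \eqref{new1}, and shows that the first factor on the right of \eqref{old3} is positive.
The second factor must then be nonnegative, so $\Gamma\geq K_1+K_3+\rho d>K_1+K_3+\rho s$, which is \eqref{new3}. \qed

\section{Other Proofs}
\label{sec:other_proofs}

\subsection{Proof of Proposition \ref{prop_det}}
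\label{subsec:pf_prop}

List the indices in $J$ first, let $\bz=\sign(\bu_J)\in\{-1,1\}^s$, and define
$$
\bN:=\begin{pmatrix}\bM_{J,J}-\rho\bz\bz^\top&0\\0&\bM_{J^c,J^c}\end{pmatrix}.
$$
The upper block is $\bA+\bW$, where $\bA:=p\bM^*_{J,J}$ and $\bW:=\bE_{J,J}-\rho\bz\bz^\top$.
By \eqref{event}, we have $\|\bW\|_2\leq\eta:=K_1+\rho s$.
Let $\bx$ be any leading eigenvector of $\bN$.

\paragraph{Support}
By \eqref{new3} and \eqref{event},
$$
\lambda_1(\bN)\geq\bu^\top\bN\bu\geq p\lambda_1(\bM^*_{J,J})-\eta
>p\lambda_1(\bM^*_{J^c,J^c})+K_3\geq\lambda_1(\bM_{J^c,J^c}).
$$
Since $\bM_{J^c,J^c}\bx_{J^c}=\lambda_1(\bN)\bx_{J^c}$, it follows that $\bx_{J^c}=0$.

\paragraph{Signs}
Let $\theta\in[0,\pi]$ be the angle between $\bx$ and $\bu$. Then
\begin{align*}
\Delta\sin^2\theta
\leq\bu_J^\top\bA\bu_J-\bx_J^\top\bA\bx_J
&\leq\bx_J^\top\bW\bx_J-\bu_J^\top\bW\bu_J\\
&=(\bx_J-\bu_J)^\top\bW(\bx_J+\bu_J)
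\leq2\eta\sin\theta.
\end{align*}
The first inequality holds because $\bu_J$ is a leading eigenvector of $\bA$, whose spectral gap is $\Delta$.
The second restates $\bu^\top\bN\bu\leq\bx^\top\bN\bx$.
The last uses $\|\bx-\bu\|_2\|\bx+\bu\|_2=2\sin\theta$.
Hence, by \eqref{new1},
$$
\|\bu-(\cos\theta)\bx\|_2=\sin\theta\leq2\eta/\Delta<m.
$$
For each $i\in J$ we have $|u_i|\geq m$, so $(\cos\theta)x_i$ is nonzero and has the sign of $u_i$.
Replacing $\bx$ by $-\bx$ if necessary, we obtain $\sign(\bx)=\sign(\bu)$.
We have also shown that no leading eigenvector of $\bN$ is orthogonal to $\bu$.
An eigenspace of dimension two or more would contain such a vector, so $\lambda_1(\bN)$ is simple.

\paragraph{Optimality and uniqueness}
The first bound in \eqref{event} gives $\|\bM-\bN\|_{\max}\leq\rho$. Thus every feasible $\bX$ satisfies
$$
\langle\bM,\bX\rangle-\rho\|\bX\|_{1,1}\leq\langle\bN,\bX\rangle\leq\lambda_1(\bN).
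$$
The second inequality is tight exactly when the range of $\bX$ lies in the leading eigenspace of $\bN$, that is, when $\bX=\bx\bx^\top$.
At this point the first inequality is tight as well, because
$$
\langle\bM-\bN,\bx\bx^\top\rangle=\rho(\bz^\top\bx_J)^2=\rho\|\bx\bx^\top\|_{1,1}.
$$
Therefore $\bx\bx^\top$ is the only maximizer of \eqref{sdp}. \qed

\subsection{Proof of Lemma \ref{lemma_prob}}
\label{subsec:pf_lemma}

We use the following standard inequality.

\begin{theorem}[Matrix Bernstein inequality; symmetric case of Theorem 1.6 in \citealp{tropp2012}]
\label{thm_bernstein}
Let $\bY_1,\dots,\bY_k$ be independent symmetric $n\times n$ random matrices with mean zero.
Suppose that $\|\bY_l\|_2\leq R$ almost surely for each $l$, and that $\|\sum_l\mathbb{E}[\bY_l^2]\|_2\leq v^2$ with $v>0$.
Then, for $t\geq0$,
$$
\mathbb{P}\Big(\Big\|\sum_l\bY_l\Big\|_2\geq t\Big)\leq2n\exp\Big(-\frac{t^2}{2(v^2+Rt/3)}\Big).
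$$
\end{theorem}

The entries $E_{i,j}=(\delta_{i,j}-p)M^*_{i,j}+\delta_{i,j}\epsilon_{i,j}$ with $i\leq j$ are independent and centered, and
$$
\mathbb{E}[E_{i,j}^2]=p(1-p)(M^*_{i,j})^2+p\sigma^2.
$$

\paragraph{Off-diagonal block}
Summing the variances gives $\mathbb{E}\|\bE_{J^c,J}\|_F^2=V$.
By \eqref{new2}, the number $t:=\rho-p\|\bM^*_{J^c,J}\|_{\max}$ exceeds $\sqrt{s^cV}$.
Markov's inequality yields
$$
\mathbb{P}\big(\|\bM_{J^c,J}\|_{\max}>\rho\big)\leq\mathbb{P}\big(\|\bE_{J^c,J}\|_F>t\big)\leq V/t^2\leq s^{-c}.
$$

\paragraph{Diagonal blocks}
Fix $S\in\{J,J^c\}$, and write $R,v,L,K$ for $R_{S,S},v_{S,S},L_{S,S},K_{S,S}$.
For $i\leq j$ in $S$, let $\bY^{(i,j)}$ be the $|S|\times|S|$ matrix that agrees with $\bE_{S,S}$ at positions $(i,j)$ and $(j,i)$ and is zero elsewhere.
These matrices are independent, symmetric and centered, and their sum is $\bE_{S,S}$.
Considering the two values of $\delta_{i,j}$ shows that $\|\bY^{(i,j)}\|_2=|E_{i,j}|\leq R$ almost surely.
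The sum of their expected squares is diagonal, with $i$th entry
$$
\sum_{j\in S}\mathbb{E}[E_{i,j}^2]\leq p(1-p)\|\bM^*_{S,S}\|_{2,\infty}^2+p|S|\sigma^2\leq v^2.
$$
If $v=0$, then $\bE_{S,S}=0$ almost surely and we are done.
Otherwise, $K=RL+v\sqrt{2L}$ satisfies
$$
K^2=RLK+v\sqrt{2L}\,K\geq RLK+2Lv^2\geq2L(v^2+RK/3),
$$
and Theorem \ref{thm_bernstein} gives $\mathbb{P}(\|\bE_{S,S}\|_2>K)\leq2|S|e^{-L}=(2|S|)^{-c}$. \qed

\end{document}
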